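# Exact Complexity of Block Coordinate Descent with Proximal Regularization via a Sharp Quantitative Sard Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate descent with proximal regularization (BCD-PR) drives the squared slope of a smooth nonconvex objective below $\varepsilon$ in $O(\varepsilon^{-1})$ iterations, and this order is commonly regarded as optimal. We determine the exact worst-case order over compact semialgebraic convex constraints, for every dimension $p$ and every degree of smoothness $s\ge2$. It is $\varepsilon^{-1}$ if $s<p$, $\varepsilon^{-1}(\log\varepsilon^{-1})^{-p}$ if $s=p$, and $\varepsilon^{-1/2-(p-1)/(2s-2)}$ if $s>p$. In particular, $\varepsilon^{-1/2-o(1)}$ iterations suffice for every $C^\infty$ objective, with no Kurdyka–Łojasiewicz or nondegeneracy assumption. The same orders hold for projected gradient descent. The proof rests on a quantitative Sard theorem, which we establish with the sharp rate at the critical smoothness $s=p$. As an application, we obtain an $O(\varepsilon^{-1/2})$ bound for Wasserstein CP-dictionary learning.

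## 1. Introduction

Let $\Theta=\Theta^{(1)}\times\dots\times\Theta^{(m)}$ be a product of convex sets $\Theta^{(i)}\subseteq\mathbb R^{I_i}$, and put $p=I_1+\dots+I_m$. We seek approximate stationary points of the nonconvex problem $\min_{\theta\in\Theta}f(\theta)$. In its $n$th iteration, BCD-PR performs the following update for $i=1,\dots,m$ in turn:

$$
\theta_n^{(i)}\in\operatorname*{arg\,min}_{x\in\Theta^{(i)}}\ g_n^{(i)}(x):=f\big(\theta_n^{(1)},\dots,\theta_n^{(i-1)},x,\theta_{n-1}^{(i+1)},\dots,\theta_{n-1}^{(m)}\big)+\frac{\lambda_n}{2}\|x-\theta_{n-1}^{(i)}\|^2. \tag{1}
$$

Without the proximal term the iterates may cycle (Powell, 1973). With it, their limit points are stationary (Grippo & Sciandrone, 2000). Kwon & Lyu (2023) bounded the number of iterations needed to reach squared slope $\varepsilon$ by $O(\varepsilon^{-1}(\log\varepsilon^{-1})^2)$, without assuming the Kurdyka–Łojasiewicz (KL) property. For closely related methods and stationarity measures, the bound $O(\varepsilon^{-1})$ is known (Jiang et al., 2019; Cai et al., 2023). For descent methods along a single trajectory, Gratton et al. (2024) refined $O$ to $o$, and asked whether the gain can be quantified.

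The order $\varepsilon^{-1}$ is considered optimal because of two lower bounds. In the examples of Cartis et al. (2010) the iterates escape to infinity, and in those of Carmon et al. (2020) the dimension grows as $\varepsilon\to0$. Neither can happen for a given objective with compact sublevel sets, which is the setting of Kwon and Lyu. This leaves open how fast BCD-PR really is in that setting.

**Contribution.** Let $s\ge2$ measure the smoothness of $f$, so that $s=2$ means a Lipschitz gradient. Define

$$
\Psi_{p,s}(\varepsilon):=\begin{cases}\varepsilon^{-1}, & s<p,\\ \varepsilon^{-1}(\log\varepsilon^{-1})^{-p}, & s=p,\\ \varepsilon^{-\frac12-\frac{p-1}{2(s-1)}}, & s>p.\end{cases} \tag{2}
$$

We prove the following.

- On compact semialgebraic convex blocks, BCD-PR needs $O(\Psi_{p,s}(\varepsilon))$ iterations from any initial point. For a $C^\infty$ objective this gives $\varepsilon^{-1/2-o(1)}$, essentially the square root of the known bound.
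- The order $\Psi_{p,s}$ is attained for every $p$, every $s$ and every partition into blocks. A single objective attains it for all $\varepsilon$ up to a logarithmic factor.
- The values of $f$ at its $\varepsilon$-stationary points have measure $O(\varepsilon\Psi_{p,s}(\varepsilon))$. This is sharp in all three regimes.

For a Lipschitz gradient, the exact order is therefore $\varepsilon^{-1/2}$ on the line, $\varepsilon^{-1}(\log\varepsilon^{-1})^{-2}$ in the plane, and $\varepsilon^{-1}$ from dimension three on. Our constants depend on $p$ and $s$, so in high dimension the gain may appear only for very small $\varepsilon$.

Under the KL property, bounded trajectories have finite length (Attouch et al., 2010; Xu & Yin, 2013; Bolte et al., 2014), which gives the exponent $1/2$ along each trajectory. For $C^\infty$ functions, both the KL property and finite length can fail (Absil et al., 2005). Our result shows that the exponent survives. A separate line of work treats arbitrary query algorithms in fixed dimension under a Lipschitz gradient (Vavasis, 1993; Bubeck & Mikulincer, 2020; Hollender & Zampetakis, 2023; arXiv:2612.42959). Our question concerns the classical descent methods themselves.

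The proofs build on geometric analysis. Yomdin (1983) bounded the size of the set of near-critical values by piecewise polynomial approximation; see also Yomdin & Comte (2004). For $s>p$ we adapt his argument to constraints, using a curve-selection argument in the style of Kurdyka (1998). At $s=p$ that method gives no decay. In this case Bates (1993) proved that the exact critical values form a null set, and Bourgain et al. (2013) proved Sobolev and BV versions in the plane. The sharp logarithmic rate needs a different, multiscale argument and appears to be new. Our hard instances are quantitative relatives of the example of Whitney (1935), built on a Peano curve with gaps.

**Application to Wasserstein CP-dictionary learning.** The entropic Wasserstein loss has unbounded gradient near the boundary of the simplex, so results for smooth objectives do not apply to it directly. We show that BCD-PR spends only boundedly many iterations near the singular set, and deduce an $O(\varepsilon^{-1/2})$ bound for the model of Kwon and Lyu.

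## 2. Preliminaries

The *slope* $S_f(\theta)$ at $\theta\in\Theta$ is the least $\delta\ge0$ such that

$$
\langle\nabla f(\theta),\theta'-\theta\rangle\ge-\delta\|\theta'-\theta\|\qquad\text{for all }\theta'\in\Theta. \tag{3}
$$

It is the distance from $-\nabla f(\theta)$ to the normal cone, and it equals $\|\nabla f(\theta)\|$ at interior points. Following Kwon and Lyu, we call $\theta$ *$\varepsilon$-stationary* if $S_f(\theta)^2\le\varepsilon$, and we put

$$
N_\varepsilon:=\sup\ \inf\{n:\theta_n\text{ is }\varepsilon\text{-stationary}\},
$$

where the supremum is over all runs of (1) from all $\theta_0\in\Theta$. The set of *near-stationary values* is

$$
\mathcal V_\varepsilon:=\{f(\theta):\theta\in\Theta,\ S_f(\theta)^2\le\varepsilon\}.
$$

For real $s\ge2$, let $k=\lceil s\rceil-1$. The norm $\|f\|_s$ is the largest of the sup norms on $\mathbb R^p$ of the partial derivatives of order at most $k$, and of the $(s-k)$-Hölder constants of those of order $k$. For an integer $s$, this is the $C^{s-1,1}$ norm. The gradient of $f$ has Lipschitz constant $L\le p\|f\|_s$.

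Throughout, $0<\varepsilon\le1/2$, and $c,C$ denote positive constants independent of $\varepsilon$. We write $\Psi=\Psi_{p,s}$. For $R>1$, let $\mathcal L(R):=R^{\min(p,s)}$ if $s\ne p$, and $\mathcal L(R):=(R/\log R)^p$ if $s=p$. Then

$$
\varepsilon=\rho^{2(s-1)}\quad\Longrightarrow\quad\rho^s\ge\varepsilon\quad\text{and}\quad\Psi(\varepsilon)\asymp\mathcal L(1/\rho)\,\rho^{s}/\varepsilon=\mathcal L(1/\rho)\,\rho^{2-s}. \tag{4}
$$

## 3. Statement of the results

**Assumption 3.1.** $\|f\|_s\le B$ for some $s\ge2$ and $B\ge1$.

**Assumption 3.2.** Each $\Theta^{(i)}$ is compact, convex and semialgebraic.

**Assumption 3.3.** $0<\lambda_-\le\lambda_n\le\lambda_+<\infty$ for all $n$.

Assumption 3.2 includes polytopes, Euclidean balls and bounded spectrahedra. Closed unbounded blocks such as $\mathbb R^{I_i}$ are also covered for initial points in a compact sublevel set. Indeed, intersecting the blocks with large boxes then changes neither the iterates nor their slopes.

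**Theorem 3.4.** *Under Assumptions 3.1–3.3, the following hold, with $C$ depending only on $s,B,\Theta$ and $\lambda_\pm$.*

**(i)** *(Iteration complexity) In every run of (1), at most $C\Psi_{p,s}(\varepsilon)$ iterates fail to be $\varepsilon$-stationary. In particular, $N_\varepsilon\le C\Psi_{p,s}(\varepsilon)$.*

**(ii)** *(Infinitely smooth objectives) If $f$ is $C^\infty$ near $\Theta$, then $N_\varepsilon=O(\varepsilon^{-1/2-\eta})$ for every $\eta>0$.*

**(iii)** *(Inexact updates) Suppose $\lambda_->L$, and let the constants also depend on $\lambda_--L$. There is $c>0$ with the following property. If each subproblem in (1) is solved by a feasible point with objective error at most $c\varepsilon$, then some $\theta_n$ with $n\le C\Psi_{p,s}(\varepsilon)$ lies within $\sqrt\varepsilon$ of an $\varepsilon$-stationary point.*

The next theorem shows that (i) is exact and that the semialgebraic hypothesis cannot be dropped.

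**Theorem 3.5.** *Fix $s\ge2$, block sizes $I_1,\dots,I_m$ and $\lambda_->0$. There is $c>0$ such that the following hold for all small $\varepsilon$ and all coefficients $\lambda_n\ge\lambda_-$.*

**(i)** *(Matching lower bound) On $\Theta=[0,1]^p$, some $f$ with $\|f\|_s\le1$ has $N_\varepsilon\ge c\Psi_{p,s}(\varepsilon)$.*

**(ii)** *(A single objective) On $\Theta=[0,1]^p$, some $f$ with $\|f\|_s\le1$, independent of $\varepsilon$, has $N_\varepsilon\ge c\Psi_{p,s}(\varepsilon)(\log\varepsilon^{-1})^{-4(s-1)}$.*

**(iii)** *(Multi-convex objectives) Let $m\ge2$ and $q=p-\max_iI_i$. On $\Theta=[-p,p]^p$, some $f$ with $\|f\|_s\le1$ is strongly convex in each block and has $N_\varepsilon\ge c\Psi_{q,s}(\varepsilon)$.*

**(iv)** *(General convex constraints) For $m=1$ and $p=4$, there are a quadratic $f$ and a compact convex $\Theta$, both independent of $\varepsilon$, with $N_\varepsilon\ge c\,\varepsilon^{-1}(\log\varepsilon^{-1})^{-4}$.*

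The exponent $1/2$ in Theorem 3.4(ii) is also optimal. Take $f(x)=x^k$ on $[0,1]$, and let $kx_*^{k-1}=\sqrt\varepsilon$. Starting from $2x_*$, every step has length $O(\sqrt\varepsilon)$, so $N_\varepsilon\ge c\,\varepsilon^{-1/2+1/(2k-2)}$.

The usual analysis divides the whole range of $f$ by a guaranteed decrease of order $\varepsilon$ per iteration. However, the decrease can be that small only when the current value is near-stationary. The following theorem says that such values are rare.

**Theorem 3.6** (Sharp quantitative Sard theorem). *Under Assumptions 3.1 and 3.2, let $\rho=\varepsilon^{1/(2s-2)}$. Then $\mathcal V_\varepsilon$ can be covered by $C\mathcal L(1/\rho)$ intervals of length $\rho^s$, where $C=C(s,B,\Theta)$. Hence it can be covered by $O(\Psi_{p,s}(\varepsilon))$ intervals of length $\varepsilon$.*

*Conversely, for $\Theta=[0,1]^p$ and small $\varepsilon$, there is $f$ with $\|f\|_s\le1$ such that $\mathcal V_\varepsilon$ contains an interval of length $c\,\varepsilon\Psi_{p,s}(\varepsilon)$.*

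**Remark 3.7** (Other methods). The proof of Theorem 3.4(i)–(ii) uses the algorithm only through an inequality $f(\theta_{n-1})-f(\theta_n)\ge cS_f(\theta_n)^2$. It therefore applies to projected gradient descent with a constant step at most $1/L$, and to proximal alternating linearized minimization (Bolte et al., 2014). The proof of Theorem 3.5(i)–(ii) also applies to projected gradient descent with bounded step sizes, because a gradient step satisfies (12) below with zero error.

## 4. Application to Wasserstein CP-dictionary learning

Let $X_1,\dots,X_N$ be probability distributions on a finite $d$-dimensional grid, let $M$ be any cost matrix on the grid, and fix $\gamma>0$. Put

$$
W_\gamma(X,y):=\min_T\ \langle M,T\rangle+\gamma\langle T,\log T\rangle,
$$

where $T$ ranges over the couplings of $X$ and $y$. The model of Kwon & Lyu (2023) has blocks $\theta=(\Lambda,U^{(1)},\dots,U^{(d)})$, each a matrix whose columns are probability vectors. Its objective is

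$$
f(\theta)=\sum_{i=1}^NW_\gamma(X_i,y_i(\theta)),\qquad y_i(\theta)=\sum_{k=1}^r\Lambda[k,i]\bigotimes_{l=1}^dU^{(l)}[:,k]. \tag{5}
$$

Dictionary learning with unrestricted atoms is the case $d=1$.

Kwon and Lyu appeal to the smoothness of the convex conjugate of $W_\gamma(X,\cdot)$. This does not give a Lipschitz gradient for $W_\gamma(X,\cdot)$ itself, which has directional derivatives equal to $-\infty$ wherever $y$ has a zero entry. We therefore count $\theta$ as $\varepsilon$-stationary only if every $y_i(\theta)$ is strictly positive and $S_f(\theta)^2\le\varepsilon$.

**Theorem 4.1.** *Under Assumption 3.3, in every run of BCD-PR on (5), at most $C\varepsilon^{-1/2}$ iterates fail to be $\varepsilon$-stationary. The constant depends on the instance, including $\gamma$, and on $\lambda_\pm$, but not on $\theta_0$.*

## 5. Conclusion

On a bounded domain, the worst-case complexity of BCD-PR is governed by the size of the set of near-stationary values. It falls below $\varepsilon^{-1}$ exactly when $s\ge p$, which is the smoothness threshold of Sard's theorem. For multi-convex objectives, our results place the order between $\Psi_{p-\max_iI_i,\,s}$ and $\Psi_{p,s}$. We leave the exact order for that subclass open.

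## Appendix A. Near-stationary values

This appendix proves the covering bound of Theorem 3.6. The converse is proved in Appendix C.

**Proposition A.1** (Polynomials). *Let $K\subseteq\mathbb R^p$ be closed, convex and semialgebraic, and take slopes relative to $K$. Let $P$ be a polynomial of degree at most $k$, let $Q$ be an axis-parallel cube of side $\rho$, and put $Z=\{x\in K\cap Q:S_P(x)\le\delta\}$. Then $P(Z)$ is a union of at most $C(K,k)$ points and intervals, each of length at most $p\rho\delta$.*

*Proof.* By (3) and the Tarski–Seidenberg theorem, the sets $Z$ form one semialgebraic family with parameters $(P,Q,\delta)$. Definable choice gives a map $v\mapsto x(v)\in Z$ on $P(Z)$ with $P(x(v))=v$, which is semialgebraic jointly in $v$ and the parameters. By $C^1$ cell decomposition, $P(Z)$ splits into a uniformly bounded number of points and open intervals, on each of which every coordinate of $x$ is $C^1$ and monotone. For these two tools, see van den Dries (1998, Chapters 3, 6 and 7).

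On such an interval, apply (3) at $x(v)$ with $\theta'=x(v-h)$, divide by $h$, and let $h\downarrow0$. This gives

$$
1=\langle\nabla P(x(v)),x'(v)\rangle\le\delta\|x'(v)\|.
$$

A coordinatewise monotone curve in $Q$ has length at most $p\rho$. Integrating proves the claim. ∎

We turn to the critical case. Let $p\ge2$, and let $\mathcal F$ be the class of $C^{p-1}$ functions on $[0,1]^p$ whose partial derivatives of order $p-1$ are $1$-Lipschitz. For $j\ge0$, let $M_j$ be the supremum of $\#X$ over all $f\in\mathcal F$ and all finite $X\subset[0,1)^p$ satisfying

$$
\|\nabla f(x)\|\le2^{-j(p-1)}\ \ (x\in X),\qquad|f(x)-f(x')|\ge2^{-jp}\ \ (x\ne x'\in X). \tag{6}
$$

**Proposition A.2** (Critical smoothness). *$M_j\le C(p)\,2^{jp}(1+j)^{-p}$.*

*Proof.* A function in $\mathcal F$ is within $C$ of its Taylor polynomial of degree $p-1$ in the $C^1$ norm. Proposition A.1 with $K=\mathbb R^p$ therefore gives $M_0<\infty$.

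Dyadic cubes are half-open, and $|Q|$ denotes volume. Let $Q$ have generation $i\le j$ and corner $b$. The rescaling $f\mapsto2^{ip}f(b+2^{-i}\,\cdot)$ preserves $\mathcal F$ and replaces $j$ by $j-i$ in (6). Hence

$$
\#(X\cap Q)\le M_{j-i}. \tag{7}
$$

So the positive numbers $a_j:=2^{-jp}M_j$ are nonincreasing. Let $J_0$ be given by Lemma E.1 for degree $p-2$. We claim that for $J\ge1$,

$$
a_{j+J+J_0}\ge\tfrac34a_j\quad\Longrightarrow\quad J\le Ca_j^{-1/p}. \tag{8}
$$

Granting (8), for each $b\le a_0$ at most $Cb^{-1/p}$ indices $i$ have $a_i\in(\frac34b,b]$. Summing over the numbers $b=(3/4)^la_0\ge a_j$ gives $1+j\le Ca_j^{-1/p}$, which is the assertion.

To prove (8), put $a=a_j$ and $\tau=2^{-(j+J+J_0)p}$. Choose $f$ and $X$ attaining $M_{j+J+J_0}$, and let $\mu$ give mass $\tau$ to each point of $X$. Its total mass is at least $\frac34a$. By (7),

$$
\mu(Q)\le a|Q|\qquad\text{for every dyadic cube of generation at most }J+J_0. \tag{9}
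$$

*Step 1: a stopping rule.* Start from $[0,1)^p$. Split a cube $Q$ into its children whenever its generation is less than $J$ and $\mu(Q)\ge a|Q|/2$. Let $\mathcal S$ be the family of split cubes, which includes $[0,1)^p$. Call the cubes of the final partition *leaves*, and let $D(x)$ be the side of the leaf containing $x$.

The leaves of generation less than $J$ have density below $a/2$. If their total volume is $v$, then (9) gives $\frac34a\le a(1-v)+av/2$, so $v\le1/2$. Thus the split cubes of each generation $0,\dots,J-1$ have total volume at least $1/2$, and

$$
\sum_{Q\in\mathcal S}|Q|\ge J/2. \tag{10}
$$

*Step 2: $f$ is flat on the leaves.* Let $Q\in\mathcal S$ have side $\ell$. By (9), $X$ meets at least half of the descendants of $Q$ that lie $J_0$ generations below it. On $Q$, each first partial derivative of $f$ is within $C\ell^{p-1}$ of a polynomial of degree at most $p-2$. By (6), that polynomial is bounded by $C\ell^{p-1}$ on $X\cap Q$. Lemma E.1 then gives $\|\nabla f\|\le C\ell^{p-1}$ on all of $Q$. Every leaf is a child of a split cube, so

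$$
\|\nabla f(x)\|\le CD(x)^{p-1}\qquad\text{for all }x\in[0,1)^p.
$$

*Step 3: $f$ must nevertheless vary on each split cube.* Put $\phi(u)=\min\{u^{p-1}/a,\ 1/u\}$. Fix $Q\in\mathcal S$ of side $\ell$, let $w(x)=\phi(D(x)/\ell)$, and let $\bar w$ be the mean of $w$ over $Q$. We show that $\bar w\ge c$.

Consider the pseudometric

$$
\mathsf d(x,y)=\min\Big\{1,\ \frac{|f(x)-f(y)|}{a\ell^p}\Big\}.
$$

By Step 2, the closure of a leaf of side $u\ell$ has $\mathsf d$-diameter at most $C\min\{1,u^p/a\}=Cu\phi(u)$. An axis-parallel chord of $Q$ that meets this leaf spends exactly the fraction $u$ of its length there. By the triangle inequality, the $\mathsf d$-diameter of the chord is at most $C$ times the mean of $w$ along it.

Let $x,y$ be independent and uniform in $Q$, and pass from $x$ to $y$ one coordinate at a time. Each of the $p$ moves lies on a uniformly distributed axis-parallel chord. Hence $\mathbb E\,\mathsf d(x,y)\le C\bar w$.

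Now let $z,z'$ be independent and uniform in $X\cap Q$. Draw $\tilde z,\tilde z'$ independently and uniformly from their respective leaves. On a leaf $H$, the density of $\tilde z$ is $\mu(H)/(\mu(Q)|H|)\le2/|Q|$. Also $\mathsf d(z,\tilde z)\le Cw(\tilde z)$ by the diameter bound. Therefore

$$
\mathbb E\,\mathsf d(z,z')\le2\,\mathbb E\,\mathsf d(z,\tilde z)+4\,\mathbb E\,\mathsf d(x,y)\le C\bar w.
$$

On the other hand, $n:=\#(X\cap Q)$ satisfies $n\ge2^{J_0p}/2\ge4$ and $n\tau\ge a\ell^p/2$. The values of $f$ on $X$ are $\tau$-separated. So for each $z$, at most $n/2+1\le3n/4$ points $z'$ have $|f(z)-f(z')|<n\tau/4$. It follows that $\mathbb E\,\mathsf d(z,z')\ge\frac14\cdot\frac18$, and hence $\bar w\ge c$.

*Step 4: summing over scales.* For fixed $x$, the ratios $D(x)/\ell(Q)$ over the split cubes $Q\ni x$ are distinct powers of $2$. By (10) and Step 3,

$$
cJ\le\sum_{Q\in\mathcal S}\int_Q\phi\Big(\frac{D(x)}{\ell(Q)}\Big)dx\le\sum_{i\ge0}\phi(2^{-i})\le4a^{-1/p}.
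$$

The last inequality follows by splitting the sum at $2^{-i}=a^{1/p}$ into two geometric series. This proves (8). ∎

**Proof of the covering bound in Theorem 3.6.** If $s<p$, it suffices to cover $[-B,B]$.

Let $s\ge p$, and consider a grid of cubes of side $\rho$. On a cube $Q$, the Taylor polynomial $P$ of $f$ of degree $\lceil s\rceil-1$ satisfies

$$
|f-P|\le C\rho^s,\qquad\|\nabla f-\nabla P\|\le C\rho^{s-1}.
$$

Since $\sqrt\varepsilon=\rho^{s-1}$, every $\varepsilon$-stationary point in $Q$ has $S_P\le C\rho^{s-1}$. By Proposition A.1, the values of $f$ at these points are covered by $C$ intervals of length $\rho^s$. At most $C\rho^{-p}$ cubes meet $\Theta$, which settles the case $s>p$.

Let $s=p$. The boundary of a compact convex set meets at most $C\rho^{1-p}\le C\mathcal L(1/\rho)$ cubes, so the preceding argument handles boundary points.

At interior points the slope is $\|\nabla f\|$. Choose a cube $b+[0,R)^p\supset\Theta$ with $R\ge1$. Then $\tilde f=f(b+R\,\cdot)/(BR^p)$ belongs to $\mathcal F$. Put $j=\lfloor\log_2(1/\rho)\rfloor$. The interior $\varepsilon$-stationary points of $f$ correspond to points where $\|\nabla\tilde f\|\le2^{-j(p-1)}$. A maximal $2^{-jp}$-separated set of values of $\tilde f$ at such points has at most $M_j$ elements. So $CM_j$ intervals of length $\rho^p$ cover the corresponding values of $f$, and $M_j\le C\mathcal L(1/\rho)$ by Proposition A.2.

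The statement for intervals of length $\varepsilon$ follows from (4). ∎

## Appendix B. Proof of Theorem 3.4

**Proposition B.1** (Counting slow iterations). *Let $\Psi$ be any of the functions in (2), and let $A\ge1$. Let $(V_t)_{t>0}$ be an increasing family of subsets of $\mathbb R$, where $V_t$ is covered by $A\Psi(t)$ intervals of length $t$ for every $t\le1/2$. Let $v_0\ge v_1\ge\cdots$ be a finite or infinite sequence in an interval of length $A$. Suppose that each index $n$ in a set $\mathcal N$ has a number $t_n>\varepsilon$ with*

$$
v_{n-1}-v_n\ge t_n/A,\qquad\operatorname{dist}(v_n,V_{t_n})\le t_n.
$$

*Then $\#\mathcal N\le C\Psi(\varepsilon)$, where $C$ depends only on $A$ and $\Psi$.*

*Proof.* At most $2A^2$ indices have $t_n>1/2$. Fix $t=2^{-i}\le1/2$. The values $v_n$ with $t_n\in(t/2,t]$ are $t/(2A)$-separated, and they lie in $A\Psi(t)$ intervals of length $3t$. So there are at most $A(6A+1)\Psi(t)$ of them. The terms $\Psi(2^{-i})$ eventually grow geometrically, so their sum over $2^{-i}>\varepsilon$ is $O(\Psi(\varepsilon))$. ∎

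**Proof of Theorem 3.4.** Put $h_n=\|\theta_n-\theta_{n-1}\|$.

(i) We have

$$
f(\theta_{n-1})-f(\theta_n)\ge\tfrac12\lambda_-h_n^2,\qquad S_f(\theta_n)\le(\lambda_++\sqrt mL)h_n. \tag{11}
$$

The first inequality is the sum over $i$ of $g_n^{(i)}(\theta_n^{(i)})\le g_n^{(i)}(\theta_{n-1}^{(i)})$. For the second, let $w=(\nabla g_n^{(i)}(\theta_n^{(i)}))_i$. First-order optimality gives $\langle w,\theta-\theta_n\rangle\ge0$ on $\Theta$. All intermediate points of the iteration are within $h_n$ of $\theta_n$, so $\|w-\nabla f(\theta_n)\|\le(\lambda_++\sqrt mL)h_n$.

By (11) and Theorem 3.6, Proposition B.1 applies with $v_n=f(\theta_n)$, $t_n=S_f(\theta_n)^2$ and $V_t=\mathcal V_t$. This proves (i).

(ii) After multiplication by a cutoff function, $\|f\|_s<\infty$ for every $s$. Apply (i) with $s$ large.

(iii) Put $\Delta=c\varepsilon$. Each $g_n^{(i)}$ is $(\lambda_--L)$-strongly convex. Let $\theta_n^\star$ collect the exact minimizers, and put

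$$
e=\theta_n-\theta_n^\star,\qquad w=\big(\nabla g_n^{(i)}(\theta_n^{\star(i)})\big)_i.
$$

Optimality and strong convexity give

$$
\|e\|\le C\sqrt\Delta,\qquad0\le\langle w,e\rangle\le m\Delta,\qquad\langle w,\theta-\theta_n^\star\rangle\ge0\ \text{ on }\Theta.
$$

As in (i), $\|w-\nabla f(\theta_n^\star)\|\le C(h_n+\sqrt\Delta)$. Expanding $f$ at $\theta_n^\star$, we obtain

$$
S_f(\theta_n^\star)^2\le t_n\quad\text{and}\quad|f(\theta_n)-f(\theta_n^\star)|\le t_n,\qquad\text{where }t_n:=C_1(h_n^2+\Delta)
$$

and $C_1$ does not depend on $c$.

The descent inequality now reads $f(\theta_{n-1})-f(\theta_n)\ge\frac12\lambda_-h_n^2-m\Delta$. If $c$ is small and $t_n>\varepsilon$, the right side is at least $\lambda_-t_n/(4C_1)$. Apply Proposition B.1 to the initial segment of indices with $t_n>\varepsilon$. It follows that $t_n\le\varepsilon$ for some $n\le C\Psi(\varepsilon)$. For this $n$, the point $\theta_n^\star$ is $\varepsilon$-stationary, and $\|e\|\le\sqrt\varepsilon$ when $c$ is small. ∎

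## Appendix C. Proof of Theorem 3.5

We construct a long lattice path that does not return too close to itself. We then turn it into a gently sloping valley that the algorithm must follow.

**Proposition C.1** (Long paths). *There is $K=K(p,s)$ such that, for every $R\ge2$, the set $\mathbb Z^p\cap[0,R]^p$ contains a nearest-neighbor path $z_0,\dots,z_n$ with $n\asymp\mathcal L(R)$ and*

$$
|i-i'|\le K\|z_i-z_{i'}\|_1^s\qquad\text{for all }i,i'.
$$

*Proof.* We construct paths $\pi_j$ in $[0,R_j]^p$, with $n_j$ steps, from the origin to the opposite corner. Let $R_0=1$, and let $\pi_0$ be any monotone path. Given $\pi_j$, put

$$
g_j=\lceil3^{jp/s}\rceil,\qquad R_{j+1}=3R_j+2g_j.
$$

Consider the cells $(R_j+g_j)a+[0,R_j]^p$ for $a\in\{0,1,2\}^p$.

Order the labels $a$ recursively in $p$: traverse the order for $p-1$ forward with $a_p=0$, backward with $a_p=1$, and forward with $a_p=2$. The order starts at $(0,\dots,0)$ and ends at $(2,\dots,2)$. Consecutive labels differ by one in a single coordinate $l$. By induction on $p$, that coordinate increases exactly when

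$$
\sigma_l(a):=\sum_{l'\ne l}a_{l'}\bmod2
$$

equals $0$.

Label the corners of each cell by $\{0,1\}^p$. In cell $a$, place a reflected copy of $\pi_j$ from corner $\sigma(a)$ to corner $\mathbf 1-\sigma(a)$. A move in coordinate $l$ preserves $\sigma_l$ and flips the other entries of $\sigma$. So the exit corner of each cell directly faces the entry corner of the next. Join these corners by straight connectors of length $g_j$. This defines $\pi_{j+1}$.

We have $n_{j+1}=3^pn_j+(3^p-1)g_j$. Solving the two recursions gives

$$
n_j\asymp3^{jp},\qquad R_j\asymp\begin{cases}3^{jp/s},&s<p,\\(1+j)3^j,&s=p,\\3^j,&s>p.\end{cases}
$$

In particular, $n_{j+1}\le Cg_j^s$ and $R_j\ge cg_j$. The largest $j$ with $R_j\le R$ has $n_j\asymp\mathcal L(R)$.

We prove the distance inequality by induction on $j$. It holds for $\pi_0$ if $K\ge1$. Call the cells and connectors of $\pi_{j+1}$ its *pieces*, and let $u,v$ be two points of the path.

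- If $u,v$ lie in the same cell, use the induction hypothesis. If they lie on the same connector, the inequality is immediate.
- Suppose $u$ lies on a connector attached at a corner $z$ to the cell containing $v$. Then $\|u-v\|_1=\|u-z\|_1+\|z-v\|_1$. The difference of the indices is at most $\|u-z\|_1+K\|z-v\|_1^s\le K\|u-v\|_1^s$.
- Otherwise the two pieces are not consecutive, and so they are disjoint. Each is a product of possibly degenerate intervals whose endpoints are coordinates of cell corners. Their distance is thus at least $\min(R_j,g_j)\ge cg_j$, while the difference of the indices is at most $n_{j+1}\le Cg_j^s$.

A constant $K$ independent of $j$ therefore closes the induction. ∎

Let $c_0=c_0(p,s)>0$ be a small constant, fixed in the next proof. A *$(\delta,n)$-valley* of a function $G$ is a set $\mathcal A\subseteq[\delta/4,1-\delta/4]^p$ with a marked point $\xi_0\in\mathcal A$ and the following two properties.

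1. $\delta/2\le\|\nabla G\|\le3\delta$ on $\mathcal A$.
2. Every sequence $\xi_0,\xi_1,\dots,\xi_k$ with $k\le n$ stays in $\mathcal A$, provided that for each $i\ge1$,

$$
\|\xi_i-\xi_{i-1}+\eta_i\nabla G(\xi_{i-1})\|\le c_0\eta_i\delta\qquad\text{for some }\eta_i\in(0,c_0]. \tag{12}
$$

**Proposition C.2** (Slow valleys). *There are constants $c_0,c>0$ and $C_0\ge3$ such that the following hold for all small $\delta$.*

**(i)** *Some $G_\delta$ supported in $(0,1)^p$, with $\|G_\delta\|_s\le C_0$, has a $(\delta,c\Psi(\delta^2))$-valley $\mathcal A\subseteq[\frac14,\frac34]^p$. Moreover, $G_\delta(\mathcal A)$ contains an interval of length $c\delta^2\Psi(\delta^2)$.*

**(ii)** *Some $G_*$ independent of $\delta$, with $\|G_*\|_s\le2C_0$, has a $\big(\delta',\,c\Psi(\delta^2)(\log\delta^{-1})^{-4(s-1)}\big)$-valley for some $\delta'\in[\delta,C\delta]$.*

*Proof.* (i) Put $\rho=\delta^{1/(s-1)}$, and take the path of Proposition C.1 with $R=1/(2\rho)-2$.

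*The tube.* Join consecutive vertices by segments. Round each corner inside the ball of radius $1/4$ about its vertex, using congruent copies of one fixed smooth simple arc. This gives a smooth simple curve $\Gamma$ of length $T\asymp\mathcal L(1/\rho)$. Inside any ball of radius $1/8$, it is part of a line or of the fixed rounded corner. So the tubular neighborhood theorem holds with uniform constants, as follows.

Let $r(x)$ be the distance to $\Gamma$, and let $t(x)$ be the arclength parameter of the nearest point. For some constant $r_0\in(0,1/100)$, the functions $t$ and $r^2$ are smooth on

$$
U=\{r<2r_0,\ \tfrac12<t<T-\tfrac12\}.
$$

Their derivatives of each positive order are bounded independently of $\rho$, and

$$
\langle\nabla t,\nabla r^2\rangle=0,\qquad\|\nabla r^2\|=2r,\qquad\tfrac12\le\|\nabla t\|\le2.
$$

Put $F=-t+r^2$, so that $\frac12\le\|\nabla F\|\le3$. Define

$$
\mathcal T=\{r\le r_0,\ 1\le t\le T-1\},\qquad\mathcal T'=\{r\le r_0/2,\ 2\le t\le T-2\}.
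$$

*The extension.* We check the remainder condition of Lemma E.2 for $F$ on $\mathcal T$. If $\|x-y\|<r_0$, the segment $[x,y]$ lies in $U$, and Taylor's theorem applies. If $\|x-y\|\ge r_0$, Proposition C.1 gives

$$
|F(x)-F(y)|\le C(1+\|x-y\|)^s\le C\|x-y\|^s.
$$

Every other term in a remainder of order $\nu$ is a bounded derivative times a power of $\|x-y\|$ with exponent less than $s-|\nu|$. So the condition holds in this case too.

Choose $b$ with $b+\rho\mathcal T\subseteq[\frac14,\frac34]^p$. The function $\rho^sF((\cdot-b)/\rho)$ satisfies the same remainder condition on $b+\rho\mathcal T$. It is bounded there, since $\rho^sT\le C$, and so are its derivatives of order less than $s$. Extend it by Lemma E.2, and multiply by a fixed cutoff that is supported in $(0,1)^p$ and equals $1$ near $[\frac14,\frac34]^p$. The result is $G_\delta$.

*The dynamics.* Let $\mathcal A=b+\rho\mathcal T'$, with marked point $b+\rho\Gamma(2)$. Property 1 holds because $\nabla G_\delta(b+\rho x)=\delta\nabla F(x)$ on $\mathcal T$. In the coordinates $x=(\xi-b)/\rho$, a step (12) from a point $x\in\mathcal T'$ satisfies

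$$
\|x^+-x+\eta\nabla F(x)\|\le c_0\eta,\qquad\eta=\eta_i\rho^{s-2}\le c_0.
$$

For small $c_0$, the segment $[x,x^+]$ lies in $U$, and Taylor's theorem gives

$$
r(x^+)^2\le(1-4\eta)r(x)^2+Cc_0\eta,\qquad\big|t(x^+)-t(x)-\eta\|\nabla t(x)\|^2\big|\le Cc_0\eta.
$$

Choose $c_0\le1/4$ with $Cc_0\le r_0^2$. Then

$$
r(x^+)\le r_0/2,\qquad0\le t(x^+)-t(x)\le5c_0\rho^{s-2}.
$$

So the sequence stays in $\mathcal A$ for $\lfloor(T-4)\rho^{2-s}/(5c_0)\rfloor$ steps, which is at least $c\Psi(\delta^2)$ by (4). Along $\Gamma$, the values of $G_\delta$ on $\mathcal A$ fill an interval of length $\rho^s(T-4)\ge c\delta^2\Psi(\delta^2)$.

(ii) For large $j$, put $\delta_j=2^{-j}$ and $\sigma_j=j^{-2}$. Choose disjoint cubes $b_j+\sigma_j[0,1]^p\subset[0,1]^p$, and define

$$
G_*=\sum_j\sigma_j^s\,G_{\delta_j}\big((\cdot-b_j)/\sigma_j\big).
$$

The summands have disjoint supports and norms at most $C_0$, and they tend to zero in $C^{\lceil s\rceil-1}$. Hence $\|G_*\|_s\le2C_0$.

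The rescaled $j$th valley is a $(\delta_j',c\Psi(\delta_j^2))$-valley of $G_*$, where $\delta_j'=\sigma_j^{s-1}\delta_j$. Indeed, the change of variables only replaces $\eta_i$ in (12) by $\sigma_j^{s-2}\eta_i\le c_0$. Take the largest $j$ with $\delta_j'\ge\delta$. Then $\delta_j'\le C\delta$ and $\delta_j^2\asymp\delta^2(\log\delta^{-1})^{4(s-1)}$. The claim follows from (2). ∎

The converse in Theorem 3.6 follows from (i) by taking $f=G_{\sqrt\varepsilon}/C_0$.

**Proof of Theorem 3.5.** In each part, $G$ is a function from Proposition C.2 with a $(\delta,n_*)$-valley $\mathcal A$. We fix a small $\kappa>0$ independent of $\delta$, and put $\beta=\kappa^2$ and $\eta_n=\beta/\lambda_n\le c_0$. We show that the slope stays at least $\beta\delta/4$ for $n_*$ iterations. The stated bounds then follow by choosing a valley with $\delta\ge8\sqrt\varepsilon/\beta$ and $\delta\asymp\sqrt\varepsilon$.

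(i) and (ii). Take $f=\beta G$, with $G=G_\delta$ for (i) and $G=G_*$ for (ii), and start at $\xi_0$. Then $\|f\|_s\le1$ and $L\le C\beta$. If $\theta_{n-1}\in\mathcal A$, Lemma E.3 applies and gives

$$
\|\theta_n-\theta_{n-1}+\eta_n\nabla G(\theta_{n-1})\|\le C\beta\lambda_-^{-1}\eta_n\delta.
$$

For small $\kappa$ this is (12). By induction, $\theta_n\in\mathcal A$ for $n\le n_*$, and there the slope is at least $\beta\delta/2$.

(iii) Take $G=G_\delta$ in dimension $q$. Since $q+I_i\le p$ for all $i$, there is a linear isometry $E:\mathbb R^q\to\mathbb R^p$ whose range meets each block subspace only at $0$. Let $\Pi=I-EE^\top$, and define

$$
f(\theta)=\beta G(E^\top\theta)+\tfrac\kappa2\|\Pi\theta\|^2,
$$

cut off outside a neighborhood of $\Theta$. Then $\|f\|_s\le C\kappa$. The map $\Pi$ is injective on each block subspace and $\beta=\kappa^2$. So for small $\kappa$, the function $f$ is strongly convex in each block on $\Theta$.

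Start at $E\xi_0$. We prove by induction that, for $n\le n_*$,

$$
E^\top\theta_n\in\mathcal A,\qquad\kappa\|\Pi\theta_n\|\le\beta\delta.
$$

These conditions keep $\theta_n$ well inside $\Theta$, and they imply $\beta\delta/2\le\|\nabla f(\theta_n)\|\le4\beta\delta$. If they hold at $n-1$, then by Lemma E.3 the next step differs from $-\nabla f(\theta_{n-1})/\lambda_n$ by at most $C\kappa\beta\delta/\lambda_n^2$. Applying $E^\top$ gives (12). Applying $\Pi$ gives

$$
\kappa\|\Pi\theta_n\|\le\big(1-\kappa/\lambda_n+C\kappa^2/\lambda_n^2\big)\beta\delta\le\beta\delta.
$$

(iv) Take $G=G_*$ in dimension $3$ with smoothness $2$. The function $u(\xi)=\kappa\|\xi\|^2+\beta G(\xi)$ is convex for small $\kappa$. Put

$$
\Theta=\{(\xi,y):\xi\in[0,1]^3,\ u(\xi)\le y\le1\},\qquad f(\xi,y)=y-\kappa\|\xi\|^2.
$$

On the graph of $u$ we have $f=\beta G$. Consider a graph point with $\xi\in\mathcal A$. There $\nabla f=\nu+(\beta\nabla G,0)$, where $\nu=(-\nabla u,1)$ is the inward normal and $\|\nabla u\|\le C\kappa$. The slope is the distance from $\nabla f$ to the ray $\mathbb R_+\nu$, so it lies in $[\beta\delta/4,3\beta\delta]$.

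Let $h$ be the step (1) from such a point, and let $(\xi^+,y^+)$ be the new point. Comparison with the zero step gives

$$
(\lambda_n/2-\kappa)\|h\|^2\le3\beta\delta\|h\|,\qquad\text{so}\qquad\|h\|\le12\eta_n\delta.
$$

The new point is not interior to $\Theta$, since that would force $\lambda_n\|h\|=\|\nabla f(\xi^+,y^+)\|\ge1$. The step is too short to reach the other faces, so the new point lies on the graph. Optimality along the graph reads

$$
\eta_n\nabla G(\xi^+)+(\xi^+-\xi)+(y^+-y)\nabla u(\xi^+)=0.
$$

Hence $\|\xi^+-\xi+\eta_n\nabla G(\xi)\|\le C(\eta_n+\kappa)\|h\|$, which gives (12) for small $\kappa$. Induction from $(\xi_0,u(\xi_0))$ completes the proof. ∎

## Appendix D. Proof of Theorem 4.1

*Regularity.* The function $H=W_\gamma(X,\cdot)$ is finite, convex and lower semicontinuous on the simplex. Since the simplex is a polytope, $H$ is continuous. Up to an additive constant, its conjugate is (Cuturi & Peyré, 2016)

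$$
H^*(g)=\gamma\sum_JX[J]\log\sum_{J'}e^{(g[J']-M(J,J'))/\gamma}.
$$

The Hessian of $H^*$ is a positive combination of covariance matrices of fully supported distributions. So it is positive definite on vectors with zero sum. At a positive $y$, the function $H$ has a subgradient $g$ with zero sum, and $y=\nabla H^*(g)$. By the inverse function theorem, $H$ is smooth there.

Thus $f$ is continuous on $\Theta$. It is smooth, relative to the affine hull of $\Theta$, wherever all the $y_i$ are positive.

*Short steps avoid the singular set.* We claim that there is $\zeta>0$ such that, in any run, $h_n=\|\theta_n-\theta_{n-1}\|\le\zeta$ forces all entries of all $y_i(\theta_n)$ to be at least $\zeta$.

Suppose not. By compactness, we can pass to the limit in (1) along iterations that violate the claim with $\zeta\to0$. This yields a point $\bar\theta$ for which some $y_i(\bar\theta)$ has a zero entry, and

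$$
f(\bar\theta)\le f(\theta)+\tfrac12\lambda_+\|\theta-\bar\theta\|^2\qquad\text{whenever }\theta\in\Theta\text{ differs from }\bar\theta\text{ in one block}. \tag{13}
$$

The support of $y_i(\bar\theta)$ is a nonempty proper subset of the grid. So there are $J$ in the support and $J'$ outside it that differ in only one coordinate $l$. Let $\theta'$ be obtained from $\bar\theta$ by making all columns of $U^{(l)}$ uniform. Any atom contributing to $y_i(\bar\theta)[J]$ then contributes to $y_i(\theta')[J']$, so the latter is positive.

Put $\theta_t=(1-t)\bar\theta+t\theta'$. Every $y_{i'}(\theta_t)$ is affine in $t$, so we may use the couplings $(1-t)T+tT'$, where $T$ and $T'$ are optimal at the two endpoints. For sample $i$, column $J'$ of $T$ vanishes. On this column use the identity $tx\log(tx)=tx\log x+xt\log t$, and elsewhere use the convexity of $x\log x$. This gives

$$
f(\theta_t)\le(1-t)f(\bar\theta)+tf(\theta')+\gamma\,y_i(\theta')[J']\,t\log t.
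$$

For small $t$, this contradicts (13), and the claim follows.

*Counting.* Let $K\subseteq\Theta$ be the compact set on which all entries of all $y_i$ are at least $\zeta$. Choose $\zeta'\in(0,\zeta]$ so that $\nabla f$ is uniformly Lipschitz on the balls of radius $\zeta'$ centered in $K$.

The first inequality in (11) needs no smoothness. It shows that only boundedly many $n$ have $h_n>\zeta'$. For every other $n$, we have $\theta_n\in K$, and both inequalities in (11) hold.

The function $f$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). Definable choice and $C^1$ cell decomposition hold in this structure. The proof of Proposition A.1 therefore applies to $f$ on the sets $\{\theta\in K:S_f(\theta)\le\delta\}$, with $\delta$ as the only parameter. It shows that

$$
V_t:=\{f(\theta):\theta\in K,\ S_f(\theta)^2\le t\}
$$

is a union of boundedly many points and intervals of length $O(\sqrt t)$. So $V_t$ is covered by $O(t^{-1/2})$ intervals of length $t$. Proposition B.1, with $\Psi(t)=\Psi_{1,2}(t)=t^{-1/2}$, completes the proof. ∎

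## Appendix E. Auxiliary lemmas

**Lemma E.1** (A Remez-type inequality). *Given $p$ and $k$, there are $J_0\ge2$ and $C$ with the following property. If $Y\subseteq[0,1)^p$ meets at least half of the dyadic cubes of generation $J_0$, then $\sup_{[0,1]^p}|P|\le C\sup_Y|P|$ for every polynomial $P$ of degree at most $k$.*

*Proof.* The polynomials with $\sup_{[0,1]^p}|P|=1$ form a compact set, and each has a null zero set. So there is $u>0$ such that $\{x\in[0,1]^p:|P(x)|\le2u\}$ has volume less than $1/2$ for all of them. They are also uniformly Lipschitz. Choose $J_0$ so that each oscillates by at most $u$ on every cube of generation $J_0$. Then $\sup_Y|P|\le u$ is impossible. ∎

**Lemma E.2** (Whitney extension; Stein, 1970, Chapter VI, Theorem 4). *Let $k=\lceil s\rceil-1$, and let $F$ be smooth near a closed set $Z\subseteq\mathbb R^p$. Suppose that for all $x,y\in Z$ and $|\nu|\le k$,*

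$$
|\partial^\nu F(x)|\le A,\qquad\Big|\partial^\nu F(x)-\sum_{|\mu|\le k-|\nu|}\frac{\partial^{\nu+\mu}F(y)}{\mu!}(x-y)^\mu\Big|\le A\|x-y\|^{s-|\nu|}.
$$

*Then there is $G$ with $\|G\|_s\le C(p,s)A$ whose derivatives of order at most $k$ agree with those of $F$ on $Z$.*

**Lemma E.3** (One iteration is nearly a gradient step). *Let $\nabla f$ be $L$-Lipschitz on $\mathbb R^p$, let $\lambda_n\ge2\sqrt mL$, and put $g=\nabla f(\theta_{n-1})$. If the closed ball of radius $2\|g\|/\lambda_n$ about $\theta_{n-1}$ lies in $\Theta$, then*

$$
\|\theta_n-\theta_{n-1}+g/\lambda_n\|\le2\sqrt mL\|g\|/\lambda_n^2.
$$

*Proof.* First run the iteration without constraints, and let $h$ be its total step. Each subproblem is strongly convex, and its optimality condition is $\lambda_nh^{(i)}=-\nabla_if$, evaluated at a point within $\|h\|$ of $\theta_{n-1}$. Hence

$$
\|\lambda_nh+g\|\le\sqrt mL\|h\|.
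$$

This gives $\|h\|\le2\|g\|/\lambda_n$, and then the stated estimate for $h$. All intermediate points lie in $\Theta$, so by uniqueness the constrained and unconstrained iterations coincide. ∎
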